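\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cM}{\mathcal{M}}

\title{The Price of Concealable Eligibility\\ in Screening with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer screens workers with private quadratic costs and receives a tax credit at rate $\tau$ on the wages of eligible workers, who can hide their status but cannot fake it. We ask how much profit this option can cost her. For all cost distributions, she keeps at least a fraction $\rho$ of what she would earn by observing status, where
$1-\rho=(1-\tau)^2\bigl(1-\sqrt{\rho}/\artanh\sqrt{\rho}\bigr)$.
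The fraction is about $69.5\%$ without a credit and $84.8\%$ at a $40\%$ credit. We also characterize the exact guarantee for every finite order of evidence along which credits weakly increase. If its longest chain has $h$ groups, the employer keeps at least $\rho_h=\frac14+(1+o(1))(\pi/4h)^{2/3}$. Without credits, $\rho_h$ is also the guarantee under a ban on group-specific contracts when $h$ groups are ordered by likelihood ratios. If the output price does not exceed the highest cost type, the two-group bound is sharp at every credit rate, and $\rho_h$ is sharp without credits.
\end{abstract}

\section{Introduction}

Many hiring subsidies depend on facts that the employer learns only if the worker volunteers them. Under the Work Opportunity Tax Credit (WOTC), for instance, a veteran or a benefit recipient can document his status or keep it to himself. The employer must therefore treat a worker who discloses at least as well as one who does not.

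\citet{huang} builds this constraint into a screening model with a principal (she), a subsidized trait group, and a non-trait group. Under regularity conditions, he finds that the constraint is slack when trait agents tend to have high costs and can force the groups to be pooled when they tend to have low costs. This tells us when the option to conceal matters. We ask how much it can matter. What share of her profit can the principal lose because she does not observe status? How much of that loss does the credit remove? What happens when there are many certificates? We answer these questions for the quadratic cost function of Huang's Section 4, with no assumption on the cost distributions.

Our first result (Theorem~\ref{thm:ladder}) characterizes the worst case for any finite order of evidence and any credit rates that weakly increase with the evidence shown. The principal can secure a fraction $\rho$ of the observable-status profit in every population if and only if $\rho$ satisfies an explicit family of inequalities in finitely many real variables.

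Our second result (Theorem~\ref{thm:two}) solves these inequalities for two groups. The loss is at most about $30.5\%$ of profit without a credit and about $15.2\%$ at a credit of $40\%$. When the output price is at most the highest cost type, these losses are approached by populations in which the trait group has lower costs in the likelihood ratio order.

With many groups, the loss is controlled by the height $h$ of the order, however many groups there are (Theorem~\ref{thm:height}). The guarantee $\rho_h$ is about $0.695$, $0.596$ and $0.541$ for $h=2,3,4$, and it approaches $1/4$ at the rate $h^{-2/3}$. It is sharp under the same price condition when there is no credit.

We then compare voluntary disclosure with a mandate to offer everyone the same menu (Theorem~\ref{thm:blind}). Take two groups ordered by likelihood ratios, and keep the price condition. Without a credit, the two rules have exactly the same worst case. A positive credit improves the guarantee under voluntary disclosure and drives the guarantee under the mandate to zero.

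The method does not require solving for the optimal contracts. We start from the menus the principal would use if she observed status, and rebuild them so that each type yields a fraction $\rho$ of his former profit while receiving little rent. The main step is a sharp bound on the rent that this operation creates.

\subsection*{Related Literature}

The model is that of \citet{huang}, which combines the screening problem of \citet{mr} with hard evidence as in \citet{gl} and \citet{bw}. The non-trait menu acts as a type-dependent outside option in the sense of \citet{jullien}. Optimal selling with evidence and a linear objective is studied by \citet{sv} and \citet{vaidya}. The same one-way constraints appear along a chain in \citet{fedex} and along a partial order in \citet{devanur}. These papers describe the optimal mechanism for a given population, whereas we compare regimes across all populations.

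The closest results are profit guarantees for price discrimination. \citet{ms} show that a uniform price earns at least $1/k$ of the profit from pricing $k$ segments separately, and that this is tight. \citet{bcw} improve the fraction to $1/2$ for concave profit functions with common support. For nonlinear pricing with quadratic cost, \citet{bhm} show that a constant markup earns $1/4$ of the efficient surplus, and that Pareto distributions make this tight. Both the $1/k$ argument and the constant markup carry over to our setting. Together they give $\max\{1/h,1/4\}$, which is the best earlier bound we know. We improve it for every $h\ge2$, find the exact constants, and recover $1/4$ as the limit. \citet{bhw} also combine screening with segmentation, but study consumer surplus.

Two familiar devices enter our proofs: writing virtual values in terms of quantiles, as in \citet{br}, and the two-variable case of Acz\'el's reverse Cauchy--Schwarz inequality. We verify both where they are used.

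Section~\ref{sec:model} sets out the model. Section~\ref{sec:general} characterizes the guarantee, and Section~\ref{sec:explicit} computes it. Section~\ref{sec:policy} discusses policy, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app}.

\section{Screening Model with Concealable Status}\label{sec:model}

An agent has a cost type $\theta\in[0,1]$ and belongs to a group $j$ in a finite partially ordered set $(J,\preceq)$. We read $i\preceq j$ as saying that a member of $j$ can pass as a member of $i$ by withholding evidence. The \emph{height} of $J$ is the number of groups in its longest chain. The \emph{two-group model} of \citet{huang} has $N\prec T$.

A contract $(w,q)$, with $q\ge0$, gives the agent $w-\frac12q^2-\theta q$. It gives the principal $Pq-(1-\tau_j)w$, where $P>0$ is the output price and $\tau_j\in[0,1)$ is the credit rate of the agent's true group. In the two-group model, $\tau_N=0$ and $\tau_T=\tau$. We maintain the following assumption.

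\begin{assu}[Monotone Credits]\label{as:credit}
If $i\preceq j$, then $\tau_i\le\tau_j$.
\end{assu}

A \emph{population} consists of shares $\pi_j\ge0$ and arbitrary distributions $F^j$ on $[0,1]$. Put
\[
P_j=\frac{P}{1-\tau_j},\qquad \mu_j=(1-\tau_j)\pi_jF^j .
\]
We only study ratios of profits, so any family of finite measures $(\mu_j)$, not all zero, represents a population after rescaling.

\subsection{Agent's Problem}

The principal, who knows the population, posts a menu $(w^j(\theta),q^j(\theta))$ for each group. The agent then takes a contract that his evidence allows, or leaves with payoff zero. Let $U^j(\theta)$ be his rent from the contract meant for him. By the standard argument \citep[Lemmas 1--3]{huang}, within-group incentive compatibility (IC) and individual rationality (IR) amount to
\begin{equation}\label{eq:within}
q^j\text{ is non-increasing},\qquad U^j(\theta)=U^j(1)+\int_\theta^1q^j(x)\,dx,\qquad U^j(1)\ge0 .
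\end{equation}
Given \eqref{eq:within}, across-group IC amounts to
\begin{equation}\label{eq:across}
U^j(\theta)\ge U^i(\theta)\quad\text{for all $\theta$ and all }i\preceq j .
\end{equation}

\subsection{Principal's Objective}

The principal's profit is $\sum_j\int(P_jq^j-w^j)\,d\mu_j$. We compare its suprema in three regimes.\footnote{Lotteries change none of them. Replacing a random quantity by its mean, and cutting the expected wage by half its variance, leaves the payoff of every type unchanged.}
\begin{itemize}
\item $\Pi^O$, \emph{observable status}: the menus satisfy \eqref{eq:within}.
\item $\Pi^C$, \emph{concealable status}: the menus satisfy \eqref{eq:within} and \eqref{eq:across}.
\item $\Pi^B$, \emph{group-blind mandate}: all groups receive the same menu, which satisfies \eqref{eq:within}.
\end{itemize}
Thus $\Pi^B\le\Pi^C\le\Pi^O$. We seek the infimum of $\Pi^C/\Pi^O$ over populations with $\Pi^O>0$.

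\section{Profit Guarantees}\label{sec:general}

We first study one group and ask how much rent must be conceded to earn a fraction $\rho\in(0,1)$ of its profit. We then follow this rent up the evidence order.

\subsection{Rents within One Group}

Fix a group $j$. In this subsection we index agents by their \emph{value} $v=P_j-\theta$, which lies in $V=[P_j-1,P_j]$. We describe a contract by $(q,r)$, where $r=P_jq-w$ is its profit. The agent's payoff is then $vq-\frac12q^2-r$, and the efficient quantity is $v_+=\max\{v,0\}$. Rents written without a group superscript are functions of $v$.

\begin{defn}
A \emph{benchmark} is a menu with $q$ non-decreasing in $v$, $0\le q(v)\le v_+$, and rent $U(v)=\int_{P_j-1}^vq$.

A finite set of contracts is \emph{lean} if it contains $(0,0)$, gives zero rent to the lowest value, and every contract that is best for a value $v$ has $q\le v_+$. Agents facing a lean set break ties toward the larger quantity.
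\end{defn}

\begin{lemma}\label{lem:basic}
For every menu satisfying \eqref{eq:within}, some benchmark earns at least as much from each type. In a benchmark, and in a lean set, the profit earned from value $v$ is nonnegative, non-decreasing in $v$, and zero for $v\le0$.
\end{lemma}

The following functions depend on $\rho$ and govern the growth of rents:
\begin{gather*}
Q(M)=(1+M)^2-\rho M^2,\qquad \kappa(M)=1+(1-\rho)M,\\
I(M)=\int_0^M\frac{dG}{Q(G)}=\frac1{\sqrt\rho}\artanh\frac{\sqrt\rho\,M}{1+M},\\
H(\alpha,\beta,M)=\beta^2-\kappa(M)\alpha^2-\frac{(\beta-\alpha)^2}{I(M)} .
\end{gather*}
In the next lemma, $\cM_0$ stands for the contracts that the group can reach by concealment.

\begin{lemma}[Rebuilding a Menu]\label{lem:repair}
Fix a benchmark with profit $r(\cdot)$ and a grid $0<v_1<\dots<v_L$ in $V$. Let $\cM_0$ be a lean set whose rent satisfies $2U_0(v)<(1-\rho)v^2$ at every positive $v\in V$. There is a lean set $\cM\supseteq\cM_0$, with rent $\tilde U$ and profit $\tilde r$, such that:
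\begin{enumerate}
\item[(a)] $\tilde r(v_l)\ge\rho\,r(v_l)$ for every $l$;
\item[(b)] values below $v_1$ select the same contract as in $\cM_0$;
\item[(c)] whenever $\tilde U(\beta)>U_0(\beta)$, there are $\alpha\in V\cap(0,\beta)$ and $M>0$ with
\[
2\tilde U(\beta)\le2(1+M)U_0(\alpha)+H(\alpha,\beta,M).
\]
\end{enumerate}
\end{lemma}

The same function $H$ gives a bound in the opposite direction.

\begin{lemma}[Least Favorable Distributions]\label{lem:hard}
Let $0<\alpha<\beta$ lie in $V$, and let $M>0$. There is an absolutely continuous measure $\nu$ of mass $M$ on $[\alpha,\beta]$ with the following property. If $\Pi^O(\nu)$ is the optimal profit from $\nu$ alone, then every menu satisfying \eqref{eq:within}, with rent $U$ and profit $r$, obeys
\[
2\int r\,d\nu-2\rho\,\Pi^O(\nu)\le2U(\beta)-2(1+M)U(\alpha)-H(\alpha,\beta,M).
\]
\end{lemma}

\subsection{Rents along the Evidence Order}

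\begin{defn}[Ladder]
A \emph{ladder} of length $n\ge1$ consists of groups $j_1\prec\dots\prec j_n$, costs $1\ge a_1>\dots>a_n\ge0$ with $a_1<P_{j_1}$, and numbers $M_1,\dots,M_{n-1}>0$. Put $\alpha_k=P_{j_k}-a_k$ and $\beta_k=P_{j_k}-a_{k+1}$, and define
\[
x_1=0,\qquad x_{k+1}=(1+M_k)x_k+H(\alpha_k,\beta_k,M_k).
\]
We say that $\rho$ \emph{passes} the ladder if $x_n\le(1-\rho)\alpha_n^2$.
\end{defn}

\begin{thm}\label{thm:ladder}
Fix $J$, $P$, credits satisfying Assumption~\ref{as:credit}, and $\rho\in(0,1)$. Then $\Pi^C\ge\rho\,\Pi^O$ for every population if and only if $\rho$ passes every ladder.
\end{thm}

A ladder describes a population in which more evidence goes with lower cost. Group $j_k$ has costs between $a_{k+1}$ and $a_k$, and its weight is $M_k$ times that of all the groups above it. The top group sits at the single cost $a_n$. To earn a fraction $\rho$ from each lower group, the principal must leave the top group a rent of at least $x_n/2$. The top group generates a surplus of at most $\alpha_n^2/2$, of which she can afford to give up the share $1-\rho$. The theorem says that nothing else can go wrong: overlapping supports, bunching, and incomparable groups never produce a worse ratio.

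To prove sufficiency, we apply Lemma~\ref{lem:repair} to the groups from the bottom up. Part (c) traces any inherited rent back along a ladder, and passing that ladder is the condition needed to apply the lemma again. To prove necessity, we stack the distributions of Lemma~\ref{lem:hard} along a failed ladder, so that their inequalities telescope.

\section{Explicit Guarantees}\label{sec:explicit}

The lower bounds in this section hold for every $P$. For sharpness we assume $P\le1$, so that the type space reaches the cost at which unsubsidized hiring stops being efficient.

\subsection{Two Groups}

Following \citet{huang}, the monotone likelihood ratio property (MLRP) means that $f^T/f^N$ is non-decreasing, and reverse MLRP means that it is non-increasing.

\begin{thm}\label{thm:two}
In the two-group model, $\Pi^C\ge\rho(\tau)\Pi^O$ for every population, where $\rho(\tau)$ is the unique solution in $(0,1)$ of
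\begin{equation}\label{eq:rho}
1-\rho=(1-\tau)^2\left(1-\frac{\sqrt\rho}{\artanh\sqrt\rho}\right).
\end{equation}
If $P\le1$, no larger constant is valid, even among populations with positive densities on $[0,1]$ that satisfy reverse MLRP.
\end{thm}

The guarantee increases with $\tau$ and tends to one. Without a credit it equals $1/z^2$, where $z\approx1.19968$ solves $z\tanh z=1$. Rounded values are:
\[
\begin{array}{c|cccc}
\tau&0&0.2&0.4&0.6\\\hline
\rho(\tau)&0.695&0.771&0.848&0.919
\end{array}
\]
Our populations approach the bound as the trait share tends to zero, but moderate shares come close.

\begin{exmp}
Take $P=0.75$ and $\pi_T=0.3$, as in Huang's first example, and let $\tau=0$. Set $\rho=0.713$ and $M=7/3$. Put all trait agents at $\theta=0$, and define $F^N$ on $[0,a]$ by $I(MF^N(\theta))=\theta I(M)/a$, where $a=P\kappa(M)I(M)/(1+\kappa(M)I(M))\approx0.43$. This is the population of a ladder with $x_2\approx0.2875P^2>(1-\rho)P^2$. Concealment therefore costs the principal more than $28.7\%$ of her profit.
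\end{exmp}

\subsection{Many Groups}

For $s\in[\rho,1]$, define $\Phi_\rho(s)$ by
\begin{equation}\label{eq:Phi}
\frac1{\Phi_\rho(s)}=\sup_{M>0}\left\{I(M)+\frac1{s+(s-\rho)M}\right\}.
\end{equation}
Start from $s_1=1$, and set $s_{k+1}=\Phi_\rho(s_k)$ as long as $s_k\ge\rho$. Let $\rho_h$ be the supremum of those $\rho\in(0,1)$ for which $s_1,\dots,s_h$ are all at least $\rho$.

\begin{thm}\label{thm:height}
If $J$ has height $h$ and Assumption~\ref{as:credit} holds, then $\Pi^C\ge\rho_h\Pi^O$ for every population. If all credits are zero and $P\le1$, this constant is sharp for every order of height $h$. Moreover, $\rho_h>1/4$ for all $h$, and
\[
\rho_h=\frac14+(1+o(1))\Bigl(\frac{\pi}{4h}\Bigr)^{2/3}\qquad\text{as }h\to\infty,
\]
where $\pi=3.14159\ldots$
\end{thm}

The recursion is easy to evaluate. For $1/4<\rho<s<1$, equation \eqref{eq:Delta} below shows that the supremum in \eqref{eq:Phi} is attained at $1+M=\sqrt{s\rho/((s-\rho)(1-s))}$. We have $\rho_2=\rho(0)$, and numerically $\rho_3\approx0.596$ and $\rho_4\approx0.541$.

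\subsection{A Group-Blind Mandate}

Call a population with $h$ groups \emph{ordered} if the groups can be numbered $1,\dots,h$ so that $\Pr(j\ge k\mid\theta)$ is non-increasing in $\theta$ for every $k$. The numbering need not agree with $\preceq$. Groups ranked by likelihood ratios form an ordered population. For two groups, we extend MLRP to distributions with atoms by requiring $\Pr(T\mid\theta)$ to be non-decreasing.

\begin{thm}\label{thm:blind}\leavevmode
\begin{enumerate}
\item Let all credits be zero. Every ordered population with $h$ groups satisfies $\Pi^B\ge\rho_h\Pi^O$. If $P\le1$, the constant is sharp, and in the two-group model the infimum of $\Pi^B/\Pi^C$ under MLRP equals $\rho(0)$.
\item In the two-group model with $\tau>0$ and $P\le1$, the infimum of $\Pi^B/\Pi^C$ under MLRP is zero.
\end{enumerate}
\end{thm}

Part 2 arises because the credit makes it profitable to hire trait agents at costs where non-trait agents generate almost no surplus. A common menu cannot attract the former without overpaying the latter, who may be far more numerous.

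\section{Policy Implication}\label{sec:policy}

An agency can leave disclosure to the worker, or it can tell employers who is eligible. Theorem~\ref{thm:two} limits what an employer in this model would pay for the second arrangement, and it does so without data on costs. At a rate of $40\%$, the headline rate of the WOTC, the limit is about $15.2\%$ of her observable-status profit. This is half of what it would be without the credit. The figure is illustrative, since the model omits the program's cap on subsidized wages.

Theorem~\ref{thm:height} concerns the number of target categories. Identify a group with the set of certificates its members hold, and order the sets by inclusion. If nobody holds more than $m$ certificates, the height is at most $m+1$. Any number of mutually exclusive categories therefore leaves the employer at least $\rho(0)$ of the observable-status profit. Only overlapping or nested categories can lower the guarantee further.

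Finally, \citet[Section 5]{huang} notes that a group-blind mandate binds under MLRP and identifies its shadow price with $\Pi^C-\Pi^B$. Theorem~\ref{thm:blind} measures that price. It is at most about $30.5\%$ of $\Pi^C$ without a credit. With any positive credit and $P\le1$, it can be nearly all of $\Pi^C$.

\section{Conclusion}\label{sec:conclusion}

With quadratic costs, the worst-case loss from concealable status can be found exactly. It comes from populations sorted along one chain of evidence, with the most efficient agents holding the most evidence. In the two-group model, the tax credit reduces it according to \eqref{eq:rho}.

Two questions remain open. The first is the exact constant for other convex costs, since our rent estimate uses the quadratic form. The second is the worst case in other classes of populations. We do not claim that the bounds stay sharp under a monotone reverse hazard rate, and we have not determined the guarantee of the mandate for populations that are not ordered.

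\begin{thebibliography}{99}
\bibitem[Bergemann et~al.(2022)]{bcw} Bergemann, D., Castro, F., and Weintraub, G. (2022). Third-degree price discrimination versus uniform pricing. \emph{Games and Economic Behavior}, 131. arXiv:1912.05164.
\bibitem[Bergemann et~al.(2023)]{bhm} Bergemann, D., Heumann, T., and Morris, S. (2023). The optimality of constant mark-up pricing. arXiv:2301.13827.
\bibitem[Bergemann et~al.(2024)]{bhw} Bergemann, D., Heumann, T., and Wang, M.~C. (2024). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.
\bibitem[Bull and Watson(2007)]{bw} Bull, J. and Watson, J. (2007). Hard evidence and mechanism design. \emph{Games and Economic Behavior}, 58.
\bibitem[Bulow and Roberts(1989)]{br} Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97.
\bibitem[Devanur et~al.(2020)]{devanur} Devanur, N., Goldner, K., Saxena, R., Schvartzman, A., and Weinberg, S.~M. (2020). Optimal mechanism design for single-minded agents. \emph{ACM Conference on Economics and Computation}.
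\bibitem[Fiat et~al.(2016)]{fedex} Fiat, A., Goldner, K., Karlin, A., and Koutsoupias, E. (2016). The FedEx problem. \emph{ACM Conference on Economics and Computation}.
\bibitem[Green and Laffont(1986)]{gl} Green, J. and Laffont, J.-J. (1986). Partially verifiable information and mechanism design. \emph{Review of Economic Studies}, 53.
\bibitem[Huang(2026)]{huang} Huang, C. P.-C. (2026). Screening workers with affirmative action. arXiv:2604.00615.
\bibitem[Jullien(2000)]{jullien} Jullien, B. (2000). Participation constraints in adverse selection models. \emph{Journal of Economic Theory}, 93.
\bibitem[Malueg and Snyder(2006)]{ms} Malueg, D. and Snyder, C. (2006). Bounding the relative profitability of price discrimination. \emph{International Journal of Industrial Organization}, 24.
\bibitem[Mussa and Rosen(1978)]{mr} Mussa, M. and Rosen, S. (1978). Monopoly and product quality. \emph{Journal of Economic Theory}, 18.
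\bibitem[Sher and Vohra(2015)]{sv} Sher, I. and Vohra, R. (2015). Price discrimination through communication. \emph{Theoretical Economics}, 10.
\bibitem[Vaidya(2023)]{vaidya} Vaidya, U. (2023). Working paper on the regulation of disclosure, as cited and described in Huang (2026).
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proofs of Section \ref{sec:general}}

\subsubsection*{Proof of Lemma \ref{lem:basic}}
\begin{proof}
Replace $q(v)$ by $\min\{q(v),v_+\}$ and set the rent of the lowest value to zero. The result is a benchmark. At every $v$, the surplus $vq-\frac12q^2$ weakly rises and the rent weakly falls.

For a benchmark and $0<y\le q(v)$, let $p(y)=\inf\{x\in V:q(x)\ge y\}$. Since $q(x)\le x_+$, we have $p(y)\ge y$. Fubini's theorem gives $U(v)=\int_0^{q(v)}(v-p(y))\,dy$, and hence
\[
r(v)=\int_0^{q(v)}(p(y)-y)\,dy .
\]
This has the stated properties.

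In a lean set, values $v\le0$ select $q=0$ and have zero rent, so $r=0$. The lowest value has zero rent and $q\le v_+$, so its profit is nonnegative. At a value $v$ where the selection switches from $(q,r)$ to $(q',r')$, both contracts are best and $q<q'\le v$. Hence $r'-r=(q'-q)\bigl(v-\frac{q+q'}2\bigr)>0$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:repair}}
\begin{proof}
Call a lean superset of $\cM_0$ \emph{admissible} if:
\begin{enumerate}
\item[(i)] it leaves the rents of values $v\le v_1$ unchanged; and
\item[(ii)] each added contract has profit $\rho r(v_l)$ for some $l$, and is not best for any value below that $v_l$.
\end{enumerate}
Given an admissible set, let $\tilde q,\tilde r,\tilde U$ be its selected quantity, profit and rent, and let $q,r,U$ be those of the benchmark. For $v>0$, put
\[
S=\tfrac12v^2-U,\quad \tilde S=\tfrac12v^2-\tilde U,\quad m=v-q,\quad \tilde m=v-\tilde q,\quad D=\tilde S-\rho S .
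\]
Then $m,\tilde m\ge0$. The functions $S,\tilde S$ are Lipschitz, with $S'=m$ and $\tilde S'=\tilde m$ almost everywhere, and
\begin{equation}\label{eq:S}
S=r+\tfrac12m^2,\qquad \tilde S=\tilde r+\tfrac12\tilde m^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: Every admissible set has $D(v)>0$ for $v>0$.}
If $\tilde U(v)=U_0(v)$, then $D(v)\ge\frac12(1-\rho)v^2-U_0(v)>0$.

Suppose that $\tilde U(\beta)>U_0(\beta)$. Let $\alpha$ be the largest value below $\beta$ at which $\tilde U=U_0$. By (i), it exists and $\alpha\ge v_1>0$, so $D(\alpha)>0$. Every $v\in(\alpha,\beta]$ selects an added contract. By (ii) and the monotonicity of $r$, we get $\tilde r(v)\le\rho r(v)$. Then \eqref{eq:S} yields
\begin{equation}\label{eq:cone}
\tilde m^2-\rho m^2\ge2D\qquad\text{on }(\alpha,\beta].
\end{equation}
As long as $D>0$, this implies $\tilde m\ge\sqrt\rho\,m$, so $D'=\tilde m-\rho m\ge0$ almost everywhere. Thus $D\ge D(\alpha)>0$ on $[\alpha,\beta]$.

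\medskip\noindent\textbf{Step 2: Every admissible set satisfies (c).}
Keep $\alpha$ and $\beta$ from Step 1. Define $G$ on $[\alpha,\beta]$ by
\[
\int_0^{G(v)}\frac{dg}{\sqrt{Q(g)}}=\int_v^\beta\frac{dx}{\sqrt{2D(x)}} .
\]
The right side is finite by Step 1, and $\int_0^\infty Q^{-1/2}=\infty$, so $G$ is well defined. It satisfies $G(\beta)=0$ and $G'=-\sqrt{Q(G)/(2D)}$. Put $M=G(\alpha)>0$ and
\[
W=(1+G)\tilde S-\rho GS .
\]
Expanding both sides verifies the identity behind Acz\'el's inequality:
\[
\bigl((1+G)\tilde m-\rho Gm\bigr)^2-Q(G)(\tilde m^2-\rho m^2)=\rho\bigl((1+G)m-G\tilde m\bigr)^2 .
\]
Since $\tilde m\ge\rho m$, the term $(1+G)\tilde m-\rho Gm$ is nonnegative. By \eqref{eq:cone}, it is therefore at least $\sqrt{2Q(G)D}$. Hence, almost everywhere,
\[
W'=(1+G)\tilde m-\rho Gm+G'D\ge\sqrt{2Q(G)D}-\sqrt{Q(G)D/2}=\frac{Q(G)}{2|G'|}.
\]
Since $\int_\alpha^\beta|G'|/Q(G)\,dv=I(M)$, the Cauchy--Schwarz inequality gives
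\[
2W(\beta)-2W(\alpha)\ge\frac{(\beta-\alpha)^2}{I(M)} .
\]
Finally, $2W(\beta)=\beta^2-2\tilde U(\beta)$, while $S(\alpha)\le\alpha^2/2$ gives $2W(\alpha)\ge\kappa(M)\alpha^2-2(1+M)U_0(\alpha)$. Together these prove (c).

\medskip\noindent\textbf{Step 3: Construction.}
Start from $\cM_0$, which is admissible, and visit $v_1,\dots,v_L$ in order. If the current set has $\tilde r(v_l)\ge\rho r(v_l)$, do nothing. Otherwise add the contract with profit $\rho r(v_l)$ and quantity
\[
q^*=v_l-\sqrt{2\bigl(\tilde S(v_l)-\rho r(v_l)\bigr)} .
\]
The root is real because $\tilde S>\rho S\ge\rho r$ by Step 1. By \eqref{eq:S}, we have $\tilde q(v_l)<q^*\le v_l$, and value $v_l$ is indifferent between the new contract and his previous selection. He now selects the new contract. Every lower value strictly prefers that previous selection to the new contract.

It follows that rents at values $v\le v_l$ and selections at values $v<v_l$ are unchanged. The new contract can be best only at values $v\ge v_l\ge q^*$. The set therefore remains lean and admissible. The final set satisfies (a) and (b) by construction, and (c) by Step 2.
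\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:hard}}
\begin{proof}
Let $y$ minimize $\kappa(M)y^2+(\beta-y)^2/I(M)$ over $[\alpha,\beta]$. The derivative at $\beta$ is positive, so $y<\beta$. The derivative at $y$ is nonnegative, so
\[
0<\lambda:=\frac{\beta-y}{I(M)}\le\kappa(M)y .
\]
Let $\nu$ be the image of Lebesgue measure on $[0,M]$ under $v(G)=\beta-\lambda I(G)$, which decreases from $\beta$ to $y$. Define
\[
\phi=v+Gv',\qquad\psi=v+(1+G)v' .
\]

We first bound $\Pi^O(\nu)$ from below. Since $v'=-\lambda/Q$, we have $\phi'=-2\lambda(1+G)/Q^2<0$. Also, $\phi(M)\ge y\bigl(1-M\kappa(M)/Q(M)\bigr)>0$. So the principal can assign quantity $\phi(G)$ to value $v(G)$ and leave zero rent to $y$. Integration by parts gives total rent $-\int_0^MG\phi v'\,dG$, and therefore $2\Pi^O(\nu)\ge\int_0^M\phi^2\,dG$.

For an arbitrary menu, integration by parts gives
\[
\int U\,d\nu=(1+M)U(y)-U(\beta)-\int_0^M(1+G)\,q(v(G))\,v'(G)\,dG .
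\]
Since $U(y)\ge U(\alpha)$ and $2\psi q-q^2\le\psi^2$, it follows that
\[
2\int r\,d\nu\le2U(\beta)-2(1+M)U(\alpha)+\int_0^M\psi^2\,dG .
\]
It remains to compare the two integrals. We have
\[
\psi^2-\rho\phi^2=(1-\rho)v^2+2\kappa(G)vv'+Q(G)(v')^2=\bigl(\kappa(G)v^2\bigr)'+\frac{\lambda^2}{Q(G)} .
\]
Its integral over $[0,M]$ is $-H(y,\beta,M)$, which is at most $-H(\alpha,\beta,M)$ by the choice of $y$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:ladder}}
\begin{proof}
($\Leftarrow$) Suppose that $\rho_0$ passes every ladder, and fix $\rho<\rho_0$. The function $H$ is non-decreasing in $\rho$, and $\alpha_n>0$ by Assumption~\ref{as:credit}. Hence $\rho$ passes every ladder with strict inequality.

Fix a benchmark and a grid for each group. Visit the groups in an order compatible with $\preceq$. For group $j$, let $\cM_0^j$ consist of the null contract and all contracts $(w,q)$ in the sets $\cM^i$ with $i\prec j$. This set is lean for $j$, because a best contract in a union is best in one of its members and $P_i\le P_j$. Let $U_0^j$ be its rent. We prove the following by induction.

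\medskip\noindent\textbf{Claim.} \emph{For each cost $\theta<P_j$, some ladder with $(j_n,a_n)=(j,\theta)$ has $2U_0^j(\theta)\le x_n$.}

\medskip\noindent The claim gives $2U_0^j(\theta)<(1-\rho)(P_j-\theta)^2$, so Lemma~\ref{lem:repair} then produces $\cM^j$, with rent $U^j$.

If $U_0^j(\theta)=0$, the ladder of length one proves the claim. Otherwise, take a minimal $i\prec j$ with $U^i(\theta)=U_0^j(\theta)$. Minimality and positivity give $U^i(\theta)>U_0^i(\theta)$. By Lemma~\ref{lem:repair}(c), there are $M>0$ and a cost $a\le1$, with $\theta<a<P_i$, such that
\[
2U^i(\theta)\le2(1+M)U_0^i(a)+H(P_i-a,P_i-\theta,M).
\]
Append $(j,\theta)$, with the number $M$, to the ladder that the induction provides for $(i,a)$. This proves the claim.

The sets $\cM^j$ grow along $\preceq$, so the selected contracts satisfy \eqref{eq:within} and \eqref{eq:across}. By Lemmas~\ref{lem:basic} and \ref{lem:repair}(a), the profit from value $v$ in a group with benchmark profit $r$ is at least
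\begin{equation}\label{eq:step}
\rho\max\bigl(\{0\}\cup\{r(v_l):v_l\le v\}\bigr).
\end{equation}
Take increasing grids whose union is dense in the positive values, contains the smallest positive value if there is one, and contains the countably many positive values at which $r$ is discontinuous. Then \eqref{eq:step} increases to $\rho r(v)$ at every $v$. Monotone convergence and Lemma~\ref{lem:basic} give $\Pi^C\ge\rho\Pi^O$. Now let $\rho\uparrow\rho_0$.

\medskip
($\Rightarrow$) Suppose that a ladder has $x_n>(1-\rho)\alpha_n^2$. For $0\le k<n$, put $\Xi_k=\prod_{k<i<n}(1+M_i)$. For $1\le k<n$, give group $j_k$ the measure $\Xi_k\nu_k$, where $\nu_k$ comes from Lemma~\ref{lem:hard} applied to $(\alpha_k,\beta_k,M_k)$. Give $j_n$ a unit atom at cost $a_n$, and give the other groups no mass.

Take any menus satisfying \eqref{eq:within} and \eqref{eq:across}, and put $e_k=2U^{j_k}(a_k)-x_k$. Let $E_k$ be twice the profit from group $j_k$, minus $2\rho$ times the optimal profit from that group alone. Since $U^{j_k}(a_{k+1})\le U^{j_{k+1}}(a_{k+1})$, Lemma~\ref{lem:hard} gives
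\[
E_k\le\Xi_k\bigl(e_{k+1}-(1+M_k)e_k\bigr)=\Xi_ke_{k+1}-\Xi_{k-1}e_k\qquad(k<n).
\]
For the atom,
\begin{equation}\label{eq:top}
E_n\le\alpha_n^2-2U^{j_n}(a_n)-\rho\alpha_n^2=(1-\rho)\alpha_n^2-x_n-e_n .
\end{equation}
Sum these inequalities, using $\Xi_{n-1}=1$ and $e_1\ge0$. The result is
\[
2(\Pi^C-\rho\Pi^O)\le(1-\rho)\alpha_n^2-x_n<0.\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec:explicit}}

We use the following elementary fact. For $c,I,\beta>0$,
\begin{equation}\label{eq:min}
\min_{0<\alpha<\beta}\left\{c\alpha^2+\frac{(\beta-\alpha)^2}{I}\right\}=\frac{\beta^2}{I+1/c},\qquad\text{attained at }\alpha=\frac{\beta}{1+cI}.
\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:two}}
\begin{proof}
As $\rho$ runs from $0$ to $1$, the left side of \eqref{eq:rho} falls from $1$ to $0$. The right side rises from $0$ to $(1-\tau)^2$, because $\artanh\sqrt\rho/\sqrt\rho=\sum_{k\ge0}\rho^k/(2k+1)$. So there is exactly one root.

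Ladders of length one are always passed. For length two, \eqref{eq:min} gives
\[
x_2\le(P-a_2)^2\left(1-\frac1{I(M)+1/\kappa(M)}\right).
\]
If $P\le1$, every $\alpha_1\in(0,\beta_1)$ is allowed, so equality can be attained. Since $\kappa^2-(1-\rho)Q=\rho$, the derivative of $I+1/\kappa$ is $\rho/(Q\kappa^2)>0$. Its limit as $M\to\infty$ is $\artanh\sqrt\rho/\sqrt\rho$. Also, $P-a_2\le(1-\tau)\alpha_2$, with equality at $a_2=0$. Therefore
\[
\sup\frac{x_2}{\alpha_2^2}\le(1-\tau)^2\left(1-\frac{\sqrt\rho}{\artanh\sqrt\rho}\right),
\]
with equality if $P\le1$. Theorem~\ref{thm:ladder} gives the bound and its sharpness.

To obtain positive densities, fix $\rho\in(\rho(\tau),1)$ and a failed ladder. By continuity we may assume that $a_2>0$. In the population of that ladder, spread the atom uniformly over $[a_2-\varepsilon,a_2]$. The trait group alone still yields at least $\alpha_2^2/2$, and any menu earns at most $(\alpha_2+\varepsilon)^2/2-U^T(a_2)$ from it. So the bound \eqref{eq:top} changes by $O(\varepsilon)$, and $\Pi^C<\rho\Pi^O$ persists for small $\varepsilon$.

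Adding total mass $\varepsilon$ to the measures raises $\Pi^C$ by at most $\varepsilon P_T^2/2$. By Lemma~\ref{lem:basic}, it does not lower $\Pi^O$. We may therefore assume that $\mu_T$ has a density $g^T$ that is positive exactly on $[0,a_2)$, and that $\mu_N$ has a density $g^N$ that is positive exactly on $[a_2,1]$. For the same reason, we may replace these by $g^T+\varepsilon g^N$ and $g^N+\varepsilon g^T$. Both are positive, and their ratio falls from $1/\varepsilon$ to $\varepsilon$, as reverse MLRP requires.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:height}}
\begin{proof}
\textbf{The recursion.} By \eqref{eq:Phi}, $\Phi_\rho$ is non-decreasing and $\Phi_\rho(s)\le s$. For $s\in[\rho,1]$,
\[
(1+M)(1-s)\alpha^2+H(\alpha,\beta,M)=\beta^2-\bigl(s+(s-\rho)M\bigr)\alpha^2-\frac{(\beta-\alpha)^2}{I(M)} .
\]
By \eqref{eq:min}, its supremum over $\alpha\in(0,\beta)$ and $M>0$ is $(1-\Phi_\rho(s))\beta^2$. Assumption~\ref{as:credit} gives $\beta_k\le\alpha_{k+1}$. By induction, if $s_1,\dots,s_{k-1}\ge\rho$, then every ladder of length $k$ has $x_k\le(1-s_k)\alpha_k^2$. So $\rho$ passes every ladder if $s_1,\dots,s_h\ge\rho$.

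If all credits are zero and $P\le1$, then $\beta_k=\alpha_{k+1}$ and every $\alpha_k\in(0,\beta_k)$ is allowed. For $k\le h$, the same induction shows that $(1-s_k)\alpha_k^2$ is exactly the supremum of $x_k$ given $\alpha_k$. The condition $s_1,\dots,s_h\ge\rho$ is then also necessary. Theorem~\ref{thm:ladder} proves the first two assertions. It also shows that, for $\rho\in(0,1)$, this condition holds exactly when $\rho\le\rho_h$.

\medskip\noindent\textbf{The asymptotics.} Write $\rho=\frac14+\eta$ with $\eta>0$, and let $K(\eta)$ be the number of terms with $s_k\ge\rho$. Then $\rho_h\ge\frac14+\eta$ if and only if $K(\eta)\ge h$. Both remaining assertions follow once we show that
\begin{equation}\label{eq:count}
K(\eta)=(1+o(1))\,\frac\pi4\,\eta^{-3/2}\qquad\text{as }\eta\downarrow0 .
\end{equation}
Put $z=s-\frac12$ and $\varepsilon=\rho-s(1-s)=\eta+z^2$. With $t=M/(1+M)$, the expression in \eqref{eq:Phi} becomes $\int_0^t(1-\rho u^2)^{-1}du+(1-t)/(s-\rho t)$. Differentiating in $t$ gives
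\begin{equation}\label{eq:Delta}
\Delta(s):=\frac1{\Phi_\rho(s)}-\frac1s=\sup_{0<t<1}\int_0^t\frac{\varepsilon-s\rho\,u(2-u)}{(1-\rho u^2)(s-\rho u)^2}\,du .
\end{equation}
Fix a small $\gamma>0$, and let $\eta\le\gamma^2$. All implied constants below are absolute.

For $u\le\varepsilon/4$, the integrand in \eqref{eq:Delta} is at least $\varepsilon/2$, so $\Delta\ge\varepsilon^2/8$. The counted terms have $1/s_k\in[1,4]$. Hence $K(\eta)$ is finite, and at most $1+24\gamma^{-4}$ counted terms have $|z_k|>\gamma$.

Now suppose that $|z|\le\gamma$, so that $s\rho=\frac18+O(\gamma)$. The numerator in \eqref{eq:Delta} changes sign once, at $t=(4+O(\gamma))\varepsilon$. Up to that point its integral is $(2+O(\gamma))\varepsilon^2$, and the denominator is $\frac14+O(\gamma)$. Thus $\Delta=(8+O(\gamma))\varepsilon^2$, and
\[
s-\Phi_\rho(s)=\frac{s^2\Delta}{1+s\Delta}=(2+O(\gamma))(\eta+z^2)^2 .
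\]
Over such a step, $\eta+z^2$ changes by a factor $1+O(\gamma)$. Therefore
\[
\int_{z_{k+1}}^{z_k}\frac{dz}{2(\eta+z^2)^2}=1+O(\gamma)\qquad\text{whenever }|z_k|\le\gamma .
\]
By monotonicity, the first term with $z_k\le\gamma$ has $s_k\ge\Phi_\rho(\frac12+\gamma)\ge\frac12+\frac\gamma2$. So the steps that start in $[-\gamma,\gamma]$ cover $[-\gamma,\gamma/2]$. The integral of $\frac12(\eta+z^2)^{-2}$ over the real line is $\frac\pi4\eta^{-3/2}$, and the part outside $[-\gamma,\gamma/2]$ is $O(\gamma^{-3})$. We conclude that
\[
K(\eta)=(1+O(\gamma))\frac\pi4\eta^{-3/2}+O(\gamma^{-4}).
\]
Letting $\eta\downarrow0$ and then $\gamma\downarrow0$ proves \eqref{eq:count}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:blind}}
\begin{proof}
\textbf{Part 1.} Let $\mu=\sum_j\mu_j$. Without credits, $\Pi^B$ depends only on $\mu$. For $\omega\in(0,1)$, let
\[
j_\omega(\theta)=\max\{k:\Pr(j\ge k\mid\theta)>\omega\}.
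\]
This function is non-increasing in $\theta$, so its level sets $A_j(\omega)$ are intervals, with larger $j$ at lower costs. For any benchmarks, with profits $r_j$,
\begin{equation}\label{eq:mix}
\sum_j\int r_j\,d\mu_j=\int_0^1\sum_j\int_{A_j(\omega)}r_j\,d\mu\;d\omega .
\end{equation}

Fix $\omega$ and $\rho<\rho_h$. Run the construction in the proof of Theorem~\ref{thm:ladder} on the chain $1\prec\dots\prec h$, taking the grid of group $j$ inside $A_j(\omega)$. If that interval contains no positive value, add nothing for $j$. Offer the last set, $\cM^h$, to everyone. By Lemma~\ref{lem:repair}(b), an agent with cost in $A_j(\omega)$ selects the same contract from $\cM^h$ as from $\cM^j$. Refining each grid within its interval, as after \eqref{eq:step}, gives
\[
\Pi^B\ge\rho\sum_j\int_{A_j(\omega)}r_j\,d\mu .
\]
By \eqref{eq:mix} and Lemma~\ref{lem:basic}, $\Pi^B\ge\rho\Pi^O$. Let $\rho\uparrow\rho_h$.

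Now let $P\le1$ and $\rho\in(\rho_h,1)$. The population built from a failed ladder on the chain is ordered and has $\Pi^B\le\Pi^C<\rho\Pi^O$. This proves sharpness.

For $h=2$, the proof of Theorem~\ref{thm:two} lets us take the failed ladder with $a_2=0$. Exchange the labels, so that $N$ is the atom at cost zero. Then MLRP holds, and $\Pi^B$ and $\Pi^O$ are unchanged. The contract $(w,q)=(P^2/2,P)$ extracts the whole surplus of $N$ and gives no type a positive rent. Hence $\Pi^C=\Pi^O$ in the relabeled population, and $\Pi^B<\rho\Pi^C$. The matching lower bound follows from $\Pi^B\ge\rho_2\Pi^O\ge\rho_2\Pi^C$.

\medskip\noindent\textbf{Part 2.} Let $d=P_T-P>0$. Let $\mu_N$ be a unit atom at cost $P-\varepsilon$, and let $\mu_T$ be an atom of mass $\varepsilon^{3/2}$ at cost $P$. Then MLRP holds. Hiring only trait agents gives $\Pi^C\ge\varepsilon^{3/2}d^2/2$.

If a common menu assigns quantity $q$ to cost $P$, it leaves a rent of at least $\varepsilon q$ to cost $P-\varepsilon$. Its profit is at most
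\[
\varepsilon^{3/2}d\,q+\tfrac12\varepsilon^2-\varepsilon q,
\]
which is at most $\varepsilon^2/2$ once $d\sqrt\varepsilon\le1$. Thus $\Pi^B/\Pi^C\le\sqrt\varepsilon/d^2$, which tends to zero with $\varepsilon$.
\end{proof}

\end{document}
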